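# False Roots and Global Identification in the Proportional Mean Residual Life Model under Case-cohort Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale estimating equation for the proportional mean residual life model is used with cohort and case-cohort data because it needs no model for censoring. We determine when it identifies the regression parameter. It does so for every parameter and every admissible censoring mechanism if and only if the covariates form a one-way layout. For covariates in a convex body, we find all possible false roots and all cases in which the derivative can be singular. In a three-dose example, the equation has no solution with limiting probability 1/2. The underlying residuals nevertheless always identify the covariate effect. This yields a globally consistent, asymptotically normal estimator that needs neither smoothing nor a censoring model.

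## 1. Introduction

The mean residual life $m(t)=E(T-t\mid T>t)$ is the life expectancy of a subject who has reached time $t$. The model of Oakes and Dasu [10], in the regression form of Maguluri and Zhang [9], relates it to a $p$-vector of covariates by
$$m(t\mid Z)=m_0(t)\exp(\beta^\top Z),\tag{1}$$
where $m_0$ is unspecified. Chen et al. [3] handled censoring by inverse probability weighting. Chen and Cheng [2] derived martingale equations in which the censoring distribution does not appear.

In the case-cohort design of Prentice [11], covariates are measured only on the failures and on a random subcohort. Ma, Shi and Zhou [8] adapted the martingale equations to this design. Their Theorem 1 states that, under conditionally independent censoring, a solution exists and is consistent and asymptotically normal. Jin et al. [6] treated a wider family of models and designs, and Li et al. [7] allowed missing censoring indicators. Zhao et al. [16] gave a kernel-based equation for index models, and assumed that its limit has a unique root.

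We ask whether the limit of the martingale equation determines $\beta$. Without censoring it does, because the equation then comes from a convex criterion. Case-cohort studies, however, are heavily censored, and their censoring often depends on the covariates. In the nickel refiners study analysed in [8], follow-up ends at a fixed date and the year of first employment is a covariate. We know of no earlier treatment of the question.

The answer has a positive and a negative part. An inequality for the residuals shows that they identify the covariate effect whatever the censoring (Theorem 1). The estimating equation keeps only $p$ moments of these residuals, and we characterize when this loses identification (Theorems 2 and 3). As a consequence, both the existence statement and the variance formula in [8, Theorem 1] can fail under covariate-dependent censoring (Theorem 4). Theorem 5 gives an estimator that is valid in all these cases.

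Section 2 states the results, Section 3 works out an example, and Section 4 concludes. The proofs are in the Appendix.

## 2. Estimating Equations and Theoretical Results

Let $C$ be the censoring time, $X=\min(T,C)$, $\delta=I(T\le C)$, $N(t)=\delta I(X\le t)$ and $Y(t)=I(X\ge t)$. The cohort has $n$ independent members. A subcohort of size $\tilde n$, with indicators $\xi_i$, is drawn by simple random sampling. Put
$$\pi_i=\delta_i+(1-\delta_i)\xi_i n/\tilde n,\qquad \mathbb P_n^\pi f=n^{-1}\sum_i\pi_i f(X_i,\delta_i,Z_i).$$

Denote the true values by $\beta_*$ and $m_*$. Write $\theta_\beta(z)=\exp(-\beta^\top z)$, $\theta_*=\theta_{\beta_*}$ and $H(t)=\int_0^t dv/m_*(v)$. The conditional hazard and survival functions are
$$\lambda(t\mid z)=\frac{\theta_*(z)+m_*'(t)}{m_*(t)},\qquad S(t\mid z)=\frac{m_*(0)}{m_*(t)}e^{-\theta_*(z)H(t)}.\tag{2}$$
Let $y(t)=P(X>t)$, and let $E_t$ and $\operatorname{Cov}_t$ be conditional on $X>t$. We use the following conditions.

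- **C1.** $Z$ is bounded and is not concentrated on a hyperplane.
- **C2.** $T$ has a continuous distribution with upper endpoint $\tau<\infty$. The function $m_*$ is continuously differentiable on $[0,\tau]$, and $\lambda(t\mid Z)>0$ for $t<\tau$.
- **C3.** $T$ and $C$ are independent given $Z$, $C>0$, and $P(C>t)>0$ for all $t<\tau$.
- **C4.** $E\{(1-\delta)/y(X)\}<\infty$.
- **C5.** $\tilde n\to\infty$ and $\tilde n/n\to\alpha\in[0,1]$.

A *cohort law* is a law of $(T,C,Z)$ satisfying (1) and C1–C3. For any $\beta_*$ and bounded $Z$, one admissible baseline is $m_*(t)=a(\tau-t)$ with $0<a<\inf\theta_*$. Conditions C4 and C5 are needed only for the sampling theory. Condition C4 holds if the conditional censoring hazard is bounded, or if no censoring occurs just before $\tau$.

For a bounded function $\theta$ of the covariates, the baseline equation is
$$\sum_i\pi_i\big[m(t)\,dN_i(t)-Y_i(t)\{\theta(Z_i)\,dt+dm(t)\}\big]=0.\tag{3}$$
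Its solution is
$$\hat m(t;\theta)=\frac1{S_n(t)}\int_t^\tau S_n(v)\frac{\sum_i\pi_iY_i(v)\theta(Z_i)}{\sum_i\pi_iY_i(v)}\,dv,\tag{4}$$
where $S_n$ is the weighted product-limit estimator and $0/0=0$. With $\bar Z(t)$ the weighted risk-set mean, the estimating function of [8] is
$$U_n(\beta)=\frac1n\sum_i\int_0^\tau\pi_i\{Z_i-\bar Z(t)\}\{\hat m(t;\theta_\beta)\,dN_i(t)-Y_i(t)\theta_\beta(Z_i)\,dt\}.$$
In [8], $S_n$ is instead the exponential of minus the weighted Nelson–Aalen estimator. Theorem 4 covers both versions.

We introduce residuals of Buckley–James [1] type,
$$\hat R(\theta)=\theta(Z)X+(1-\delta)\hat m(X;\theta)-\hat m(0;\theta).$$
They are linear in $\theta$. Integrating (3) gives
$$\mathbb P_n^\pi\hat R(\theta)=0,\qquad U_n(\beta)=-\mathbb P_n^\pi\{Z\hat R(\theta_\beta)\}.\tag{5}$$

Define $m(t;\theta)$ by replacing $S_n(t)$ in (4) with $\exp\{-\int_0^tE_v\lambda(v\mid Z)\,dv\}$ and the risk-set average with $E_v\theta(Z)$. Let $R(\theta)$ be the corresponding residual. The population estimating function is
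$$u(\beta)=-E\{ZR(\theta_\beta)\}.$$
It vanishes at $\beta_*$, and we call any other zero a *false root*. Its derivative at $\beta_*$ is $J=E(ZV^\top)$, where $V=R(z\theta_*)$ is defined componentwise.

The variance formula in [8] uses, in place of $J$, the positive definite matrix
$$A=\int_0^\tau y(t)E_t\big[\theta_*(Z)\{Z-\mu(t)\}^{\otimes2}\big]\,dt,\qquad \mu(t)=E_tZ.$$
With $\nu(t)=m(t;z\theta_*)/m_*(t)$, the two matrices are related by
$$J=A+\int_0^\tau y(t)\operatorname{Cov}_t\{Z,\theta_*(Z)\}\{\mu(t)-\nu(t)\}^\top dt.\tag{6}$$
The differentiation in the Appendix of [8] amounts to setting $\nu=\mu$. This is correct when $C$ is independent of $Z$, as in the simulations there, but not in general.

Our first result holds for every cohort law.

**Theorem 1.** *Let $\theta$ be bounded and measurable, $r=\theta/\theta_*$ and $\ell=m(0;\theta)/m_*(0)$. Under C1–C3,*
$$E\big[I\{r(Z)>\ell\}R(\theta)\big]\ \ge\ \int_0^\tau\min_{\pm}E\big[Y(t)\theta_*(Z)\{r(Z)-\ell\}_{\pm}\big]\,dt,\tag{7}$$
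*where the subscripts denote positive and negative parts. The right side is positive unless $r(Z)$ is almost surely constant. Consequently, $E\{R(\theta)\mid Z\}=0$ if and only if $\theta(Z)$ is almost surely a constant multiple of $\theta_*(Z)$.*

The equation $u(\beta)=0$ tests the residual only against affine functions of $Z$. The next two theorems say when that is enough.

**Theorem 2.** *Let $\mathcal Z\subset\mathbb R^p$ be bounded and not contained in a hyperplane.*

(i) *If $\mathcal Z$ has exactly $p+1$ points, then for every $\beta_*$ and every cohort law with $Z\in\mathcal Z$, there is no false root and $J$ is nonsingular.*

(ii) *Otherwise, there is a false root for some $\beta_*$ and some cohort law with $Z\in\mathcal Z$.*

Thus a factor with any number of levels, coded by indicators, is safe. A linear trend over three doses is not, and neither is a main-effects model for two binary covariates.

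**Theorem 3.** *Fix $\beta_*$ and $\beta\ne\beta_*$. Let $\mathcal Z$ be compact and convex with nonempty interior, and put $L=\max_{z,z'\in\mathcal Z}\beta_*^\top(z-z')$.*

(i) *The value $\beta$ is a false root for some cohort law with $Z\in\mathcal Z$ if and only if either $\beta$ and $\beta_*$ are linearly independent, or*
$$\beta=c\beta_*,\qquad c>0,\qquad L>\frac{\log c}{c-1}.\tag{8}$$

(ii) *The matrix $J$ is singular for some cohort law with $Z\in\mathcal Z$ if and only if either $p\ge2$ and $\beta_*\neq0$, or $p=1$ and $L>1$.*

(iii) *Among cohort laws with $C$ independent of $Z$ and arbitrary bounded covariate support, $J=A$ always holds, and $\beta$ can be a false root if and only if $\beta$ and $\beta_*$ are linearly independent.*

*In each existence assertion, the law can be chosen with finite covariate support, $P(C=\tau\mid Z)>0$, C4 satisfied, and $P(\delta=1)$ arbitrarily small.*

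Here $e^L$ is the largest mean residual life ratio over $\mathcal Z$. With one covariate, a false root always has the correct sign, and singularity becomes possible exactly when this ratio exceeds $e$. With two covariates, any nonzero effect permits singularity, and a false root can reverse the signs of both coefficients.

We now turn to the sample. For a bounded scalar or vector function $g$, let $b_g$ solve the Volterra equation
$$b_g(t)=Eg(Z)+E\left[\frac{(1-\delta)I(X\le t)}{y(X)}\{b_g(X-)-g(Z)\}\right].\tag{9}$$
With $dM(t)=dN(t)-Y(t)\lambda(t\mid Z)\,dt$, put
$$\eta_g=\int_0^\tau\{g(Z)-b_g(t-)\}m_*(t)\,dM(t),\qquad \Sigma_g=\alpha\operatorname{Var}(\eta_g)+(1-\alpha)\operatorname{Var}\{(1-\delta)\eta_g\}.$$
Write $\Sigma$ for the case $g(z)=z$.

**Theorem 4.** *Under C1–C5, $U_n\to u$ in probability, uniformly on compact sets.*

(i) *If $J$ is nonsingular, then with probability tending to one, $U_n$ has exactly one root $\hat\beta$ in a sufficiently small fixed ball about $\beta_*$, and*
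$$\tilde n^{1/2}(\hat\beta-\beta_*)\Rightarrow N(0,J^{-1}\Sigma J^{-\top}).$$

(ii) *Suppose that $Z\in\{0,1,2\}$, $J=0$ and $\alpha>0$. The probability that $U_n$ has no root in $\mathbb R$ tends to $1/2$, as does the probability that it has exactly two roots $\hat\beta_-<\hat\beta_+$. Given the latter event, $\tilde n^{1/4}(\hat\beta_\pm-\beta_*)\Rightarrow\pm|\zeta|^{1/2}$, where $\zeta$ is a nondegenerate centred normal variable.*

Fourth-root rates at a singular derivative are familiar from Sargan [12]. Section 3 shows that case (ii) occurs under the assumptions of [8].

Theorem 1 suggests using the whole conditional mean of the residual. With the product-limit version of (4), define
$$Q_n(\theta)=-\frac1{n^2}\sum_{i,j}\pi_i\pi_j\hat R_i(\theta)\hat R_j(\theta)\|Z_i-Z_j\|.$$
Estimation from a continuum of moments follows Domínguez and Lobato [4]. The kernel is that of Shao and Zhang [13], used for estimation by Tsyawo [14], and our proof uses half-space indicators as in Escanciano [5]. These methods require a conditional moment that identifies the parameter. Theorem 1 shows that this requirement survives the elimination of the baseline.

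Choose $B>\|\beta_*\|$ and $B'\ge\sup\|Z\|$, and let
$$\check\beta\in\arg\min_{\|\beta\|\le B}\ Q_n(\theta_\beta)/\hat m(0;\theta_\beta)^2.$$
This is a nonlinear least squares problem. To obtain a starting value, let $\mathcal V$ be the set of functions on $\{\|z\|\le B'\}$ with values in $[e^{-BB'},e^{BB'}]$ and Lipschitz constant at most $Be^{BB'}$. Minimizing $Q_n$ over $\mathcal V$ is a convex quadratic program in the sampled values $\theta(Z_i)$. For a minimizer $\tilde\theta$, let $\tilde\beta$ be the slope of the $\pi$-weighted linear regression of $-\log\tilde\theta(Z_i)$ on $Z_i$.

**Theorem 5.** *Suppose C1–C5 hold. Put $g_*(z)=-E(\|z-Z\|V)$ and $\Gamma=E\{g_*(Z)V^\top\}$.*

(i) *The matrix $\Gamma$ is positive definite, and $\tilde n^{1/2}(\check\beta-\beta_*)\Rightarrow N(0,\Gamma^{-1}\Sigma_{g_*}\Gamma^{-1})$.*

(ii) *The estimator $\tilde\beta$ is consistent. With probability tending to one, Gauss–Newton iteration started at $\tilde\beta$ converges geometrically to $\check\beta$.*

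Neither uniqueness of a root nor nonsingularity of $J$ is assumed. When $J$ is nonsingular, the root of $U_n$ nearest to $\check\beta$ is, with probability tending to one, the root in Theorem 4(i).

## 3. A Numerical Example

Let $Z=0,1,2$ with probabilities $0.1,0.4,0.5$. Take $\beta_*=\log4\approx1.386$ and $m_*(t)=(1-t)/32$. The three survival functions are then $(1-t)^{31}$, $(1-t)^7$ and $1-t$. Group 0 is followed to failure, while groups 1 and 2 are censored at $t_0$. Conditions C1–C4 hold, and so do the conditions of [8] when $\alpha>0$.

Put $w=(1-t_0)^2$ and $x=e^{\beta_*-\beta}$. Formula (A6) below gives
$$u(\beta)=-\frac{3(1-w)}{320}(x-1)(x-x_0),\qquad x_0=\frac8{15}(1+w+w^2+w^3)-1.$$
Hence $J=3(1-w)(1-x_0)/320$. There is a false root $\beta_*-\log x_0$ whenever $w>1/2$ and $x_0\ne1$. Both roots are then simple, so each is the limit of a sequence of sample roots.

At $t_0\approx0.0217$ we have $x_0=1$, and Theorem 4(ii) applies. Since $J$ changes sign there, a singular point persists if a small positive fraction of groups 1 and 2 is also followed to failure.

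Direct integration gives
$$32A=\operatorname{Var}(Z)-\min_aE\{e^{-\theta_*(Z)H(t_0)}(Z-a)^2\}.$$
Consider a nominal 95% interval that is centred at the consistent root and uses the correct $\Sigma$, but uses $A$ for $J$. Its limiting coverage is $2\Phi(1.96|J|/A)-1$.

**Table 1.** Population quantities, evaluated from the formulas above.

| $t_0$ | Censoring rate | False root | $J/A$ | Limiting coverage |
|---|---|---|---|---|
| 0.40 | 31% | none | 0.523 | 69% |
| 0.20 | 48% | 2.843 | 0.216 | 33% |
| 0.10 | 64% | 1.899 | 0.074 | 12% |
| 0.05 | 75% | 1.559 | 0.021 | 3% |
| 0.0217 | 83% | double root at $\beta_*$ | 0 | not defined |
| 0.01 | 87% | 1.318 | −0.007 | 1% |

## 4. Concluding Remarks

The function $u$ does not involve the sampling fraction, so enlarging the subcohort cannot remove a false root. Our results therefore apply equally to the full-cohort equation of [2]. The proof of Theorem 1 does not use the exponential link, and it holds for any $\theta_*$ bounded away from zero and infinity.

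Theorem 3 describes the worst case and does not say how often false roots arise in applications. We have kept the sufficient follow-up assumption of [8]. The efficiency and finite-sample performance of $\check\beta$ are not studied here.

## 5. Appendix

**Preliminaries.** For a right-continuous function $m$ of bounded variation, put
$$\begin{aligned}R_t(m,\theta)&=\int_{(t,\tau]}\{Y(v)\theta(Z)\,dv+Y(v)\,dm(v)-m(v)\,dN(v)\}\\&=I(X>t)\{\theta(Z)(X-t)+(1-\delta)m(X)-m(t)\}.\end{aligned}$$
Equation (3) says that $\mathbb P_n^\pi R_t(\hat m,\theta)=0$ for all $t$.

Fix $\theta=r\theta_*$, and write $m=m(\cdot;\theta)$ and $k=m/m_*$. By (2),
$$k(t)=\int_t^\tau\exp\Big\{-\int_t^vE_{v'}\theta_*\,dH(v')\Big\}E_v(\theta_*r)\,dH(v).\tag{A1}$$
Since $m(t\mid Z)\le\tau-t$, we have $H(\tau-)=\infty$. Thus $k(t)$ is an average of values of $r$. Differentiation gives $m_*k'=-E_t[\theta_*\{r-k(t)\}]$ almost everywhere, so $m$ is Lipschitz.

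Define
$$\varepsilon(t,z)=\theta(z)+m'(t)-\lambda(t\mid z)m(t)=\theta_*(z)\{r(z)-k(t)\}+m_*(t)k'(t).$$
This function is bounded. With $G(t\mid z)=P(C>t\mid Z=z)$,
$$E_t\varepsilon(t,Z)=0,\qquad E\{R_t(m,\theta)\mid Z=z\}=\int_t^\tau G(v\mid z)S(v\mid z)\varepsilon(v,z)\,dv.\tag{A2}$$
It follows that $ER_t(m,\theta)=0$ and
$$E\{g(Z)R(\theta)\}=\int_0^\tau y(t)\operatorname{Cov}_t\big[g,\theta_*\{r-k(t)\}\big]\,dt.\tag{A3}$$
Taking $g$ and $r$ to be coordinate functions proves (6). We also note that $\operatorname{Cov}_t(Z,Z)$ is positive definite for small $t$, by C1 and $X>0$.

Suppose that censoring after time $t$ does not depend on $Z$. The risk-set law at $v>t$ is then the law at $t$ tilted by $e^{-\theta_*\{H(v)-H(t)\}}$. The exponential factor in (A1) is the normalizing constant of this tilt. Integrating over $v$ gives
$$k(t)=E_tr.\tag{A4}$$

**Proof of Theorem 1.** Fix $z$ and set $\varphi(t)=e^{-\theta_*(z)H(t)}\{k(t)-\ell\}$. By (2),
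$$S(t\mid z)\big[\varepsilon(t,z)-\theta_*(z)\{r(z)-\ell\}\big]=m_*(0)\varphi'(t).\tag{A5}$$
Thus $\varphi$ is Lipschitz. Also $\varphi(0)=0$, because $\ell=k(0)$. Fubini's theorem yields
$$\int_{\{k>\ell\}}G\varphi'\,dt=\int_0^\tau G\,d\varphi_+=E\{\varphi_+(C\wedge\tau)\mid Z=z\}\ge0.$$
In the same way, $\int_{\{k\le\ell\}}G\varphi'\,dt\le0$.

Let $I=I\{r(Z)>\ell\}$. On the set of times $\{k\le\ell\}$, use $E(Y\varepsilon)=0$ to pass to the complementary subjects. Then
$$\begin{aligned}E\{IR(\theta)\}&=\int_{\{k>\ell\}}E(IY\varepsilon)\,dt-\int_{\{k\le\ell\}}E\{(1-I)Y\varepsilon\}\,dt\\&\ge\int_{\{k>\ell\}}E\{Y\theta_*(r-\ell)_+\}\,dt+\int_{\{k\le\ell\}}E\{Y\theta_*(r-\ell)_-\}\,dt.\end{aligned}$$
This proves (7).

Let $r(Z)$ be nonconstant. If $r(Z)\ge\ell$ almost surely, then $E_v\{\theta_*(r-\ell)\}$ is nonnegative, and it is positive for small $v$. Hence (A1) gives $k(0)>\ell$, a contradiction. The case $r(Z)\le\ell$ is excluded likewise. Both expectations on the right of (7) are therefore positive for small $t$.

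If $r(Z)$ is constant, then $k=r$ and $\varepsilon=0$, so $E\{R(\theta)\mid Z\}=0$. ∎

**Two-point censoring.** All our constructions take $C\in\{t_0,\tau\}$, with $P(C=\tau\mid Z=z)=\rho(z)$. Condition C4 is then automatic. The number $s=H(t_0)$ can be given any positive value. Put
$$\omega(z)=1-\{1-\rho(z)\}e^{-s\theta_*(z)}.$$
Identity (A5) holds with any constant in place of $\ell$. Using the constant $r(z)$ and integrating in (A2), we obtain
$$E\{R(\theta)\mid Z=z\}=m_*(0)\big[\omega(z)\{r(z)-k(t_0)\}+k(t_0)-k(0)\big].$$
Together with $ER(\theta)=0$ and (A4), this gives
$$E\{ZR(\theta)\}=m_*(0)\operatorname{Cov}\big[Z,\omega\{r-k(t_0)\}\big],\qquad k(t_0)=\frac{E(\rho e^{-s\theta_*}r)}{E(\rho e^{-s\theta_*})}.\tag{A6}$$

**Proof of Theorem 2.** (i) Every function on $\mathcal Z$ is affine. Hence $E\{ZR(\theta)\}=0$ and $ER(\theta)=0$ imply $E\{R(\theta)\mid Z\}=0$. Theorem 1 with $\theta=\theta_\beta$ excludes false roots. With $\theta(z)=h^\top z\,\theta_*(z)$, it shows that $Jh=0$ forces $h=0$.

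(ii) Choose distinct points $z_0,\dots,z_{p+1}\in\mathcal Z$ that affinely span $\mathbb R^p$. They have an affine dependence $\sum_j\gamma_j(1,z_j)=0$, unique up to scale. Label them so that $z_0$ is a vertex of the convex hull of $\{z_j:\gamma_j\neq0\}$, and take $\gamma_0<0$. By uniqueness of the dependence, $z_1,\dots,z_{p+1}$ are affinely independent and $z_0$ lies outside their convex hull.

We can therefore choose $h$ and $\kappa$ such that $r_j=e^{h^\top z_j}$ satisfies $r_0<\kappa<\min_{j\ge1}r_j$. Take $0<a<\frac12\min_{j\ge1}(r_j-\kappa)$, and set
$$f_0=r_0-\kappa,\qquad f_j=a(1+\tfrac12\operatorname{sgn}\gamma_j)\quad(j\ge1),\qquad \omega_j=\frac{f_j}{r_j-\kappa}.$$
Then $\omega_0=1$, and $0<\omega_j<1$ for $j\geq 1$. Give $z_j$ probability $q_j$, proportional to $\gamma_j/(f_j-a)$ if $\gamma_j\ne0$ and to 1 otherwise. These probabilities are positive, and $\sum_jq_j(f_j-a)(1,z_j)=0$. Hence $f$ has mean $a$ and is uncorrelated with $Z$.

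For $0<x\le1$, affine independence gives a unique pair $(\beta_*,s)$, continuous in $x$, such that $1-e^{-s\theta_*(z_j)}=x\omega_j$ for $j\ge1$. Set $\rho(z_0)=1$ and $\rho(z_j)=(1-x)\omega_j/(1-x\omega_j)$. Then $\omega(z_j)=\omega_j$ for all $j$, and
$$E\{\rho e^{-s\theta_*}(r-\kappa)\}=q_0e^{-s\theta_*(z_0)}f_0+(1-x)\sum_{j\ge1}q_jf_j.$$
This is negative at $x=1$. It is at least $a-x\sum_{j\ge1}q_jf_j$, and so it is positive for small $x$. At an intermediate zero we have $k(t_0)=\kappa$. By (A6), $\beta_*-h$ is then a false root. ∎

For Theorem 3 we need an elementary fact. Suppose that no nonzero linear form is nonnegative on the image of a map $\psi$ into $\mathbb R^d$. Then 0 is interior to the convex hull of finitely many values $\psi(z_j)$, and further points may be added freely. The system
$$\sum_jq_j=1,\qquad\sum_jq_j\psi(z_j)=0\tag{A7}$$
has full row rank and a strictly positive solution. It therefore has a nearby positive solution after any sufficiently small change of its coefficients and right side.

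**Lemma 1.** *Let $r$ be smooth on the convex body $\mathcal Z$, let $\min r<\kappa<\max r$, and put $f=\theta_*(r-\kappa)$. Suppose that, for some $a$, the interior points with $f=a$ and $\nabla f\neq0$ do not lie in one hyperplane. Then $E\{ZR(r\theta_*)\}=0$ for some cohort law on $\mathcal Z$ having the additional properties in Theorem 3.*

*Proof.* If an affine function times $f-a$ is nonnegative on $\mathcal Z$, the affine function vanishes wherever $f-a$ changes sign. It is therefore zero. Thus (A7) applies to $\psi(z)=(1,z)\{f(z)-a\}$.

Write $r_j=r(z_j)$. Include points with $r_j$ on both sides of $\kappa$, and choose $\sigma_j>0$ with $\sum_j\sigma_j(r_j-\kappa)=0$. For small $s>0$, there are probabilities $q_j$, bounded away from zero, such that
$$\sum_jq_j(1,z_j)\Big\{\frac{1-e^{-s\theta_*(z_j)}}s(r_j-\kappa)-a\Big\}=-s\sum_j\sigma_j(1,z_j)(r_j-\kappa).$$
Set $\rho(z_j)=s^2\sigma_je^{s\theta_*(z_j)}/q_j$, which lies in $(0,1)$ for small $s$. Then $k(t_0)=\kappa$, and the display becomes $E[(1,Z)\{\omega(r-\kappa)-sa\}]=0$. Hence the covariance in (A6) vanishes.

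Full row rank in (A7) gives C1. Finally, $P(\delta=1)\le P(T\le t_0)+\max_j\rho(z_j)\to0$ as $s\to0$. ∎

**Proof of Theorem 3.** Write $x=\beta_*^\top z$, which ranges over an interval of length $L$.

(i) If $\beta_*=0$, then (A3) gives
$$\beta^\top u(\beta)=-\int_0^\tau y(t)\operatorname{Cov}_t(\beta^\top Z,e^{-\beta^\top Z})\,dt>0.$$

Next let $\beta=c\beta_*$ with $\beta_*\ne0$. Then $r=e^{(1-c)x}$, and $f=\theta_*(r-\kappa)$ has derivative
$$f'(x)=e^{-x}\{\kappa-c\,r(x)\}.$$
Suppose that (8) fails. Then either $c\le0$, or $\max r/\min r=e^{|1-c|L}\le e^{|\log c|}$. In both cases $f$ is strictly monotone, in the same direction for every $\kappa\in[\min r,\max r]$. Since $k(t)$ lies in this interval, (A3) gives $\beta_*^\top u(\beta)\ne0$.

If (8) holds, choose $\kappa$ so that both $\kappa$ and $\kappa/c$ lie in $(\min r,\max r)$. Then $f$ has a strict interior extremum in $x$, and a nearby level is crossed at two values of $x$. These give two distinct parallel hyperplane sections of $\mathcal Z$, so Lemma 1 applies.

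If $\beta$ and $\beta_*$ are linearly independent, use $x$ and $x'=\beta^\top z$ as two of the coordinates. Take any $\kappa\in(\min r,\max r)$. The function $f=e^{-x'}-\kappa e^{-x}$ has nonzero gradient. Choose a value $a\neq0$ that it attains in the interior. The level set is $x'=-\log(a+\kappa e^{-x})$, which is nowhere flat, so Lemma 1 applies again.

(ii) We have $Jh=E\{ZR(r\theta_*)\}$ with $r=h^\top z$. If $\beta_*=0$, then $J=A$ by (6).

If $p\ge2$ and $\beta_*\neq0$, take $h$ linearly independent of $\beta_*$. The level sets $h^\top z=\kappa+ae^x$ with $a\ne0$ are nowhere flat, and Lemma 1 gives a law with $Jh=0$.

If $p=1$ and $\beta_*\ne0$, take $r=x$, so that $f'(x)=e^{-x}(1-x+\kappa)$. When $L\le1$, $f$ is strictly increasing for every $\kappa$ in the range of $x$, and (A3) gives $J>0$. When $L>1$, choose $\kappa$ and $\kappa+1$ both interior to that range. Then $f$ has an interior maximum, and Lemma 1 applies.

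(iii) By (A4), $k(t)=E_tr$. In particular $\nu=\mu$, so $J=A$.

The case $\beta_*=0$ was settled in (i). Let $\beta=c\beta_*$ with $\beta_*\neq 0$, and put $W=(\beta_*-\beta)^\top Z$, $w_1=E_tW$ and $w_2=\log E_te^W\ge w_1$. By (A3),
$$(\beta-\beta_*)^\top u(\beta)=\int_0^\tau y(t)E_t\{(W-w_1)\,\theta_*\,(e^W-e^{w_2})\}\,dt.$$
Here $\theta_*=e^{-W/(1-c)}$ is monotone in $W$.

- If it is increasing, put $\chi(W)=(W-w_1)\theta_*$. Then $\chi(W)-\chi(w_2)$ has the sign of $W-w_2$, and the inner expectation equals $E_t[\{\chi(W)-\chi(w_2)\}(e^W-e^{w_2})]$.
- If it is decreasing, put $\chi(W)=(e^W-e^{w_2})\theta_*$. Then $\chi(W)-\chi(w_1)$ has the sign of $W-w_1$, and the inner expectation equals $E_t[(W-w_1)\{\chi(W)-\chi(w_1)\}]$.

In either case the integrand is nonnegative, and it is positive for small $t$. So $\beta$ is not a root.

Now let $\beta$ and $\beta_*$ be linearly independent. Put $h=\beta_*-\beta$ and $r=e^{h^\top z}$, and define $\psi(z)=(z,\ r-2,\ z\theta_*(r-2))$ on $\mathbb R^p$. Suppose that
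$$a_1^\top z+a_2(r-2)+(a_3^\top z)\theta_*(r-2)\ge0\quad\text{for all }z.$$
Move $z$ to infinity along a direction $h'$ with $h^\top h'=0$ and $\beta_*^\top h'=-1$. Then $r$ stays fixed while $\theta_*$ grows exponentially. Since $r-2$ takes both signs, we obtain first $a_3^\top h'=0$, and then $(a_3^\top z)(r-2)\ge0$ for all $z$. Thus $a_3^\top z$ vanishes on the hyperplane $h^\top z=\log2$, which forces $a_3=0$. Taking $z=0$ gives $a_2\le0$, and moving along $h$ gives $a_2\ge0$. Hence $a_2=0$, and then $a_1=0$.

Therefore (A7) applies. Take $\rho\equiv s^2$, so that $\omega/s\to\theta_*$ as $s\to0$. For small $s$, the perturbed system gives a covariate law with
$$EZ=0,\qquad E\{e^{-s\theta_*}(r-2)\}=0,\qquad E\{Z\omega(r-2)\}=0.$$
By (A6), $k(t_0)=2$ and $u(\beta)=0$. The additional properties follow as in Lemma 1. ∎

For the sampling theory, let $P$ denote expectation over a new observation and put $\mathbb D_n=\mathbb P_n^\pi-P$. If $\mathbb P_n$ and $\mathbb P_{\tilde n}$ are the empirical measures of the cohort and the subcohort, then
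$$\mathbb D_nf=(\mathbb P_n-P)(\delta f)+(\mathbb P_{\tilde n}-P)\{(1-\delta)f\}.\tag{A8}$$
Each is the empirical measure of an independent and identically distributed sample. Splitting the cohort into the subcohort and its complement shows that, for bounded $f$,
$$\tilde n^{1/2}\mathbb D_nf\Rightarrow N\big(0,\ \alpha\operatorname{Var}f+(1-\alpha)\operatorname{Var}\{(1-\delta)f\}\big).\tag{A9}$$

We use three facts from [15, Sections 2.6, 2.7 and 2.10]. Half-space indicators form a Donsker class. So do functions on the line with uniformly bounded supremum and variation. Sums and products of two uniformly bounded Donsker classes are Donsker.

**Lemma 2.** *Assume C1–C5, and let $g$ range over a uniformly bounded Donsker class. Uniformly in $g$, and in $\theta$ belonging to any set that is compact in the supremum norm,*
$$\hat m(0;\theta)\to m(0;\theta),\qquad\mathbb P_n^\pi\{g\hat R(\theta)\}\to E\{gR(\theta)\}$$
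*in probability. Moreover, uniformly in $g$,*
$$\mathbb P_n^\pi\{g\hat R(\theta_*)\}=-\mathbb D_n\eta_g+o_p(\tilde n^{-1/2})=O_p(\tilde n^{-1/2}).$$

*Proof.* Fix $\theta$ and suppress it from the notation. By linearity we may assume $\theta\ge0$. Then $0\le\hat m\le\tau\|\theta\|_\infty$, and $\hat m(t)+t\|\theta\|_\infty$ is nondecreasing. The same holds for $m$. Thus $R_t(\hat m)$, $R_t(m)$ and their products with $g$ lie in a fixed bounded Donsker class. By (A8), $\tilde n^{1/2}\mathbb D_n$ is bounded in probability and asymptotically equicontinuous on that class.

Let $K(dv)=P(X\in dv,\delta=0)/y(v)$, whose total mass $K_0$ is finite by C4. Put $\Delta=\hat m-m$ and $D=y\Delta$. Since $\mathbb P_n^\pi R_t(\hat m)=0=PR_t(m)$,
$$D(t)=\int_{(t,\tau)}D\,dK+\mathbb D_nR_t(\hat m).$$
Iteration gives $\|D\|_\infty\le e^{K_0}\sup_t|\mathbb D_nR_t(\hat m)|=O_p(\tilde n^{-1/2})$. In particular $\Delta(0)\to0$, and
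$$\sup_tP\{R_t(\hat m)-R_t(m)\}^2\le2(K_0+1)\|\Delta\|_\infty\|D\|_\infty=o_p(1).\tag{A10}$$

The same iteration shows that (9) has a unique bounded solution, whose variation is at most a constant times $\|g\|_\infty$. Define
$$\phi_g(m)=\{g(Z)-Eg\}R_0(m)-\int_{(0,\tau)}R_t(m)\,db_g(t).$$
Fubini's theorem and (9) give
$$P\{\phi_g(\hat m)-\phi_g(m)\}=P\big[(1-\delta)\Delta(X)\{g(Z)-b_g(X-)\}\big]+\int D\,db_g=0.$$
The baseline equations give $\mathbb P_n^\pi\phi_g(\hat m)=\mathbb P_n^\pi(g\hat R)$ and $P\phi_g(m)=E(gR)$. Therefore
$$\mathbb P_n^\pi(g\hat R)-E(gR)=\mathbb D_n\phi_g(\hat m)=\mathbb D_n\phi_g(m)+o_p(\tilde n^{-1/2})=O_p(\tilde n^{-1/2})$$
uniformly in $g$, by (A10) and equicontinuity. At $\theta_*$ we have $R_t(m_*)=-\int_{(t,\tau]}m_*\,dM$, so $\phi_g(m_*)=-\eta_g$.

The quantities in the first assertion are linear in $\theta$. Their operator norms are uniformly bounded, because $\mathbb P_n^\pi1\le2$. Convergence for each $\theta$ therefore gives uniform convergence on compact sets. ∎

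Lemma 2 also holds for the version of $S_n$ used in [8]. That version of $\hat m$ obeys the same bounds and satisfies (3) between failures. At a failure where the Nelson–Aalen increment is $a$, the left side of (3) has absolute mass
$$|\hat m|\,(a-1+e^{-a})/a\le\|\hat m\|_\infty\,a/2.$$
The increments sum to at most $1+\log n$. Hence the baseline equations and (5) hold with uniform error $O(\|\theta\|_\infty\log n/n)=o(\tilde n^{-1/2})$, which does not affect the argument.

**Proof of Theorem 4.** Apply Lemma 2 to $\theta_\beta$ and its derivatives in $\beta$. It shows that $U_n$ and its derivative converge locally uniformly. With (A9), it also gives $\tilde n^{1/2}U_n(\beta_*)\Rightarrow N(0,\Sigma)$.

(i) With probability tending to one, $\beta\mapsto\beta-J^{-1}U_n(\beta)$ maps a small fixed ball about $\beta_*$ into itself with Lipschitz constant at most $1/2$. Its unique fixed point satisfies $\|\hat\beta-\beta_*\|\le2\|J^{-1}U_n(\beta_*)\|$. A Taylor expansion gives the limit law.

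(ii) Put $x=e^{\beta_*-\beta}$. Since $\theta_\beta(z)=\theta_*(z)x^z$, linearity in $\theta$ gives the exact formula
$$U_n(\beta)=a_{0n}+a_{1n}(x-1)+a_{2n}(x-1)^2.$$
By the proof of Lemma 2, each coefficient is within $O_p(\tilde n^{-1/2})$ of its limit. The first two limits vanish, because $u(\beta_*)=J=0$. The third, $a_2$, is nonzero, because Theorem 3 gives $\beta_*\ne0$ and $u(0)\ne0$. Moreover,
$$\Sigma\ge\alpha E\int_0^\tau\{Z-b_z(t-)\}^2m_*(t)^2Y(t)\lambda(t\mid Z)\,dt>0.$$
It follows that
$$\tilde n^{1/2}\,\frac{a_{1n}^2-4a_{0n}a_{2n}}{4a_{2n}^2}\Rightarrow\zeta\sim N(0,\Sigma/a_2^2).$$
Each sign of the discriminant thus has limiting probability $1/2$. When it is positive, both roots $x$ tend to 1. The quadratic formula and $\beta-\beta_*=-\log x$ complete the proof. ∎

**Proof of Theorem 5.** Consider $g_{h,a}(z)=I(h^\top z\le a)$ for $\|h\|=1$ and $|a|\le B'$. Give $(h,a)$ the uniform measure, scaled so that the integral of $\{g_{h,a}(z)-g_{h,a}(z')\}^2$ equals $2\|z-z'\|$. In the resulting $L^2$ space, signed measures $F,F'$ of total mass zero satisfy
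$$\Big\langle\int g\,dF,\int g\,dF'\Big\rangle=-\iint\|z-z'\|\,dF(z)\,dF'(z').\tag{A11}$$
By (5), $Q_n(\theta)=\|\mathbb P_n^\pi\{g\hat R(\theta)\}\|^2$. This is a convex quadratic in $\theta$, with limit $Q(\theta)=\|E\{gR(\theta)\}\|^2$.

If $Q(\theta)=0$, almost every one-dimensional projection of the signed measure $E\{R(\theta);Z\in\cdot\}$ vanishes. Its Fourier transform then vanishes, so $E\{R(\theta)\mid Z\}=0$. By Theorem 1,
$$Q(\theta)=0\iff\theta(Z)/\theta_*(Z)\text{ is almost surely constant}.\tag{A12}$$

(i) Put $\Psi_n(\beta)=\mathbb P_n^\pi\{g\hat R(\theta_\beta)\}/\hat m(0;\theta_\beta)$, and let $\Psi$ be its population version. By (A1), $m(0;\theta_\beta)$ is bounded away from zero on $\|\beta\|\le B$. Lemma 2 therefore gives uniform convergence of $\Psi_n$ and its first two derivatives. By (A12), $\Psi$ vanishes only at $\beta_*$, so $\check\beta$ is consistent.

We have $\dot\Psi(\beta_*)=-E(gV)/m_*(0)$. By (A11), its Gram matrix is $\Gamma/m_*(0)^2$. By (A12), $h^\top\Gamma h=Q(h^\top z\,\theta_*)>0$ for $h\ne0$. Expanding the first-order condition $\langle\dot\Psi_n(\check\beta),\Psi_n(\check\beta)\rangle=0$, and using (A11) and Lemma 2, we get
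$$\check\beta-\beta_*=\Gamma^{-1}\mathbb P_n^\pi\{g_*\hat R(\theta_*)\}+o_p(\tilde n^{-1/2})=-\Gamma^{-1}\mathbb D_n\eta_{g_*}+o_p(\tilde n^{-1/2}).$$
The limit law follows from (A9).

(ii) The set $\mathcal V$ is compact in the supremum norm and contains $\theta_*$. By Lemma 2, the distance from $\tilde\theta$ to the zero set of $Q$ in $\mathcal V$ tends to zero in probability. By (A12) and continuity, $-\log\tilde\theta(z)-\beta_*^\top z$ is therefore uniformly within $o_p(1)$ of a random constant on the support of $Z$. The weighted covariance matrix of $Z$ has a positive definite limit, so $\tilde\beta\to\beta_*$.

The Gauss–Newton map is $\beta\mapsto\beta-\langle\dot\Psi_n,\dot\Psi_n\rangle^{-1}\langle\dot\Psi_n,\Psi_n\rangle$. Its population version has derivative zero at $\beta_*$, because $\Psi(\beta_*)=0$. With probability tending to one, the sample map thus has Lipschitz constant at most $1/2$ on a fixed ball about $\beta_*$, and it fixes $\check\beta$. Since both $\tilde\beta$ and $\check\beta$ are consistent, the iterates stay in this ball, and their distance to $\check\beta$ is at least halved at each step. ∎
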